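\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\vspace*{1mm}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Exact discrimination of attractors with noisy nodes: a fixed-parameter algorithm and nearly matching conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum set of sensor nodes that discriminates $m$ explicitly listed attractors of a Boolean network, each with at most $K$ noisy nodes, has so far been found by exhaustive search when the attractors are periodic. We determine how far this can be improved in terms of $m$ and $r=2K+1$. We give a randomized exact algorithm whose running time is $2^{O(mr^2\log(mr)\log m)}$ times a fixed polynomial in the input size. The exponent cannot be lowered to $(mr^2)^{1-\varepsilon}$, even for two attractors, unless 3-SAT with $s$ clauses can be solved in time $2^{s^{1-\Omega(1)}}$. For each fixed $K$ the exponent is $O(m\log^2 m)$, and it cannot be lowered to $o(m\log m)$ unless Clique has a randomized fixed-parameter algorithm.
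\end{abstract}

\section{Introduction}

Identifying the state of a large network from a few \emph{sensor nodes} is a basic task in systems biology. In the Boolean network (BN) model \cite{kauffman}, cell types correspond to attractors, and choosing marker genes corresponds to choosing nodes on which the attractors look different. This problem was introduced in \cite{qiu}. Cheng, Tamura, Ching and Akutsu \cite{cheng17} showed by the Chinese remainder theorem that two nodes suffice for two periodic attractors.

Cheng, Ching, Guo and Akutsu \cite{cheng21} then allowed $K$ noisy nodes in each attractor, and called the resulting minimization problem {\bf MinDattNN}. Their exact algorithm examines the subsets of the $n$ nodes in order of size. After preprocessing it takes $O(3^{k/3}n^km^2)$ time, where $m$ is the number of attractors and $k\geq r=2K+1$ is the optimum. In their experiments $m$ and $K$ are small, and yet one instance with $n=90$ needs about $10^6$ seconds. It is therefore natural to ask whether $n$ can be removed from the exponential part, and at what cost in $m$ and $K$.

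For singleton attractors the problem is Test Cover with redundancy \cite{cui}. Its noise-free case is fixed-parameter tractable \cite{crowston}, and can be solved in $2^{O(m\log m)}$ times polynomial time \cite{chakraborty}. These results use the fact that each node splits the attractors by itself. With periodic attractors, two nodes may be useless separately and informative together through their relative phase. We know of no earlier fixed-parameter algorithm for the periodic case, with or without noise.

In this paper, we show that the cost is governed by $mr^2$. Let $N$ be the input size. Firstly, we give a randomized exact algorithm with running time
\[
2^{O(mr^2\log(mr)\log m)}N^{O(1)}
\]
(Theorem~\ref{thm:alg}). Next, we show that for all $m\ge2$ and $K\ge0$, a 3-SAT formula with $\Theta(mr^2\log(mr))$ clauses can be encoded in an instance with these parameters and of size only $2^{O((mr^2)^{0.9})}$ (Theorem~\ref{thm:red}). The number of clauses and the exponent of the algorithm differ by the single factor $\log m$. For fixed $m$, both are of order $K^2\log K$. Finally, we compare with singleton attractors, for which the problem is polynomial when $m$ is fixed.

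Our reductions are unconditional. To turn them into lower bounds we use two assumptions.
\begin{itemize}
\item[(A)] For no $\varepsilon>0$ can 3-SAT with $s$ clauses be solved in time $2^{O(s^{1-\varepsilon})}$.
\item[(B)] Clique is not fixed-parameter tractable, that is, $\mathrm{FPT}\neq\mathrm{W}[1]$.
\end{itemize}
Under (A), time $2^{O((mr^2)^{1-\varepsilon})}N^{O(1)}$ is impossible, even for $m=2$ (Corollary~\ref{cor}). Under (B), time $2^{o(m\log m)}N^{O(1)}$ is impossible for each fixed $K$ (Theorem~\ref{thm:w1}). These bounds cover randomized algorithms when the assumptions are made for randomized algorithms. Both assumptions follow from the Exponential Time Hypothesis (ETH) \cite{ipz}. We avoid relying on ETH itself because a recent preprint \cite{ring} announces a refutation of its counting version, which would also refute ETH. We have not examined the proof or the quantitative bounds of that preprint.

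Several tools are borrowed. The proof of Lemma~\ref{lem:sparse} adapts the sampling argument of Bodwin and Patel \cite{bodwin} for fault-tolerant spanners. Compressing a matrix from both sides, so as to tolerate a few corrupted rows and columns, is familiar from crisscross codes \cite{roth}. The graphs of Lemma~\ref{lem:ams} are essentially those of Alon, Moitra and Sudakov \cite{ams}. We remark that our results concern worst-case complexity. The constants are large, and the hard instances have long periods and no bound on the in-degree of the BN.

\section{Exact Discrimination of Attractors with Noisy Nodes}

\begin{table}[t]
\caption{List of notations.}
\label{tab}
\begin{center}
\begin{tabular}{cl}
\hline\hline
$V$, $n$ & Set of nodes and its size\\
$m\geq 2$ & Number of attractors\\
$K$, $r=2K+1$ & Noise bound and required distance\\
$p(i)$, $P$ & Period of $Att_i$ and the largest period\\
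$N=n\sum_i p(i)$ & Input size\\
$d_i(x)$, $\phi_i(x)$ & Least period and phase of node $x$ in $Att_i$\\
$[k]$ & The set $\{1,\dots,k\}$\\
$\TT$ & The group $\mathbb{R}/\ZZ$\\
$\|z\|$ & Distance from $z\in\TT$ to $0$; for an array, the maximum over its entries\\
\hline
\end{tabular}
\end{center}
\end{table}

The main notations are collected in Table~\ref{tab}, and logarithms are to base 2. Let $\sigma_i^x:\ZZ\to\{0,1\}$ be the time series of node $x$ in $Att_i$. For a pair $(Att_i,Att_j)$, we say that $x$ \emph{agrees at shift $t$} if $\sigma_i^x(t')=\sigma_j^x(t'+t)$ for all $t'$. Following \cite{cheng21}, let
\[
Dist(Att_i,Att_j,\hat V)=\min_t\,\bigl|\{x\in\hat V : x\text{ does not agree at shift }t\}\bigr|.
\]
A set $\hat V$ is a \emph{discriminator} if this distance is at least $r$ for all $i\ne j$. This can be tested in $N^{O(1)}$ time by trying all shifts.

\begin{definition}
{\rm({\bf MinDattNN} \cite{cheng21})}\\
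{\bf Input}: Attractors $Att_1,\dots,Att_m$, given as $p(i)\times n$ binary matrices, and an integer $K\geq0$.\\
{\bf Output}: A discriminator of minimum size, if one exists.
\end{definition}

The \emph{shape} of $x$ in $Att_i$ is the shift $w$ of $\sigma_i^x$ for which $w(0),w(1),\dots$ is lexicographically least. Its least period $d_i(x)$ divides $p(i)$. The \emph{phase} $\phi_i(x)\in\{0,\dots,d_i(x)-1\}$ is defined by $\sigma_i^x(t)=w(t+\phi_i(x))$. Thus $x$ agrees at shift $t$ if and only if its two shapes are equal and
\begin{equation}\label{eq:shift}
t\equiv\phi_i(x)-\phi_j(x)\pmod{d_i(x)}.
\end{equation}
Suppose that each of the nodes $x,y$ has the same shape in $Att_i$ as in $Att_j$. We say that they \emph{conflict} if, for some prime power $q$ dividing both $d_i(x)$ and $d_i(y)$,
\begin{equation}\label{eq:conflict}
\phi_i(x)-\phi_i(y)\not\equiv\phi_j(x)-\phi_j(y)\pmod q.
\end{equation}
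By the Chinese remainder theorem, a system of congruences (\ref{eq:shift}) is solvable exactly when no two of its nodes conflict. This is the observation used in \cite{cheng17} and in \cite[Lemma 1]{cheng21}.

\begin{example}
Let $x$ repeat $10$ in both attractors, and let $y$ repeat $1000$ in $Att_1$ and $0100$ in $Att_2$. Then $x$ agrees at even shifts and $y$ agrees at shifts $t\equiv1\pmod 4$. Each node alone gives distance $0$. They conflict with $q=2$, and together give distance $1$.
\end{example}

\begin{lemma}\label{lem:size}
If a discriminator exists, the minimum size $k$ satisfies $r\le k\le rm^2$.
\end{lemma}
\begin{proof}
Clearly $k\ge r$. For one pair of attractors, the distance is the number of observed nodes with unequal shapes, plus the vertex cover number of the conflict graph on the other observed nodes. By a theorem of Erd\H{o}s and Gallai \cite{eg}, a graph with vertex cover number at least $\tau$ has an induced subgraph on at most $2\tau$ vertices with vertex cover number at least $\tau$. Hence $2r$ nodes suffice for each pair. The union over all pairs is a discriminator.
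\end{proof}

\subsection{Fixed-Parameter Algorithm for {\bf MinDattNN}}

We order $V$ and write a set of nodes as an increasing tuple $X=(x_1,\dots,x_s)$, whose indices are called \emph{positions}. The algorithm scans the nodes and keeps one tuple for each value of a short key. The key has a part for shapes and a part for phases.

We begin with shapes. Let $\Delta_{ij}(X)$ be the set of positions at which the shapes in $Att_i$ and $Att_j$ differ. Join $i$ and $j$ if $|\Delta_{ij}(X)|<r$, and call the components of this graph on $[m]$ \emph{clusters}. The \emph{pattern} of $X$ consists of the clusters and, for each cluster and each position, the partition of the cluster according to the shape at that position.

\begin{lemma}\label{lem:pattern}
Tuples of length $s$ have at most $((s+1)(m+1))^{rm}$ patterns. The pattern of $(X,x)$ is determined by the pattern of $X$ and the node $x$.
\end{lemma}
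\begin{proof}
Choose a rooted spanning tree in each cluster. At each position, label the class of the root by $0$ and every other class by its least member. For each $i$, record its parent, if any, together with the fewer than $r$ positions where its label differs from that of its parent, and its labels there. These records determine the pattern. There are at most $(m+1)(s(m+1)+1)^{r-1}$ possible records for each $i$.

When $x$ is appended, attractors in different clusters remain unjoined. Within a cluster, the old sets $\Delta_{ij}$ can be read from the pattern, and the new position is determined by $x$.
\end{proof}

We turn to phases. Fix a pattern $\Pi$ of length $k$. A triple $(i,j,F)$ is \emph{critical} if $i\neq j$, $\Delta_{ij}\subseteq F\subseteq[k]$ and $|F|<r$. In this case $i$ and $j$ lie in one cluster, so the critical triples depend only on $\Pi$. A tuple with pattern $\Pi$ fails to be a discriminator exactly when, for some critical triple, all its nodes at positions outside $F$ agree at a common shift.

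A \emph{comparison} is a quadruple $e=(u,v,q,i)$, where $u<v$ are positions and $q$ is a prime power dividing $p(i)$. Its \emph{scope} $I_e$ consists of the members of the cluster of $i$ that are in the same class as $i$ at both $u$ and $v$. Given a tuple $X$, we say that $e$ \emph{separates} $j$ and $j'$ if both belong to $I_e$ and
\[
\phi_j(x_u)-\phi_j(x_v)\not\equiv\phi_{j'}(x_u)-\phi_{j'}(x_v)\pmod q.
\]
The next lemma shows that a number of comparisons linear in $m$ serves all $\binom m2$ pairs.

\begin{lemma}\label{lem:sparse}
Let $X$ be a discriminator with pattern $\Pi$. There is a set $E$ of at most $3(r+1)^2m$ comparisons with the following properties.
\begin{itemize}
\item[(a)] For each $(u,v,q,i)\in E$, $q$ divides $d_i(x_u)$ and $d_i(x_v)$.
\item[(b)] For each critical triple $(i,j,F)$, some $e\in E$ with both positions outside $F$ separates $i$ and $j$.
\end{itemize}
\end{lemma}
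\begin{proof}
Start with $E=\emptyset$, and suppose that (b) fails for $(i,j,F)$. The nodes outside $F$ have equal shapes in $Att_i$ and $Att_j$ but no common shift, so two of them conflict. Add the comparison $e=(u,v,q,i)$ given by (\ref{eq:conflict}), and denote the triple by $(i_e,j_e,F_e)$. Repeating this step gives a set satisfying (a) and (b).

To bound $|E|$, put each position into a set $W$ independently with probability $1/(r+1)$. Call $e$ \emph{active} if both its positions belong to $W$ and $F_e\cap W=\emptyset$. This has probability at least
\[
\frac1{(r+1)^2}\Bigl(1-\frac1{r+1}\Bigr)^{r-1}\ge\frac1{3(r+1)^2}.
\]
Partition $[m]$ according to the cluster and the shapes at all positions of $W$. The scope of an active comparison is a union of classes. Process the active comparisons in the order in which they were added, each time splitting the classes in its scope by the phase difference modulo $q$.

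When $e$ is processed, $i_e$ and $j_e$ are still in one class. Indeed, $W$ avoids $F_e$, so they started in one class. Also, every earlier active comparison has its positions outside $F_e$, and hence does not separate them, by the choice of the triple. Thus every active comparison increases the number of classes, and at most $m-1$ are active. Taking expectations proves the bound.
\end{proof}

Given $\Pi$ and $E$, let $\ell_i(u,v)=\ell_i(v,u)$ be the least common multiple of the moduli $q$ of those $e\in E$ that have positions $u,v$ and satisfy $i\in I_e$. It is $1$ if there are none. By the definition of scope,
\begin{equation}\label{eq:same}
\ell_i(u,v)=\ell_j(u,v)\quad\text{if $(i,j,F)$ is critical and $u,v\notin F$.}
\end{equation}
A node $x$ is \emph{admissible at position $u$} if $\ell_i(u,v)$ divides $d_i(x)$ for all $i$ and all $v\ne u$. A tuple is admissible if each node is admissible at its position. The tuple in Lemma~\ref{lem:sparse} is admissible by (a), since equal shapes have equal periods.

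For an integer $c$ and an admissible tuple $X$ of length $k$, define $Z_i(X)\in\TT^{k\times k}$, with zero diagonal, by
\[
Z_i(X)[u,v]=\frac{c\,(\phi_i(x_u)-\phi_i(x_v))}{\ell_i(u,v)}\bmod 1 .
\]
Working in $\TT$ allows us to add residues with different moduli. Moreover,
\begin{equation}\label{eq:sum}
Z_i(X)=\sum_{u=1}^kY_i(u,x_u),
\end{equation}
where, for each $v\neq u$, the matrix $Y_i(u,x)$ has the entry $c\phi_i(x)/\ell_i(u,v)$ at $(u,v)$ and its negative at $(v,u)$, and is zero elsewhere.

The following key lemma compresses these matrices to $O(r^2)$ entries. Its proof is given in Appendix~\ref{app}. Put $R=16r$. We say that $F$ \emph{covers} a matrix if the entry at $(u,v)$ is zero whenever $u,v\notin F$.

\begin{lemma}\label{lem:key}
Let $A$ and $B$ be independent uniformly random $20r\times k$ matrices with entries in $[R]$. Fix $F\subseteq[k]$ with $|F|<r$, and $Z\in\TT^{k\times k}$ with $\|Z[u,v]\|\ge\delta$ for some $u,v\notin F$. With probability at least $1-4^{-r}$, the inequality
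\[
\|A(Z-Z')B^{\top}\|\ge\frac{\delta}{4R^{28}}
\]
holds simultaneously for all $Z'\in\TT^{k\times k}$ covered by $F$.
\end{lemma}

By Chebyshev's estimates, there is a rational constant $c_0>0$ such that $(P,2P]$ contains at least $c_0P/\log(2P)$ primes for every $P\ge1$. Set
\[
\delta=\frac{c_0}{5m^2k^2\lceil\log(2P)\rceil},\qquad
\Lambda=\Bigl\lceil\frac{9kR^{28}}{\delta}\Bigr\rceil,\qquad
J=\lceil4\log m\rceil .
\]
Draw $J$ independent pairs $(A_\tau,B_\tau)$ as in Lemma~\ref{lem:key}. The \emph{signature} of a node $x$ at position $u$ is the list of all entries of $A_\tau Y_i(u,x)B_\tau^\top$, for $i\in[m]$ and $\tau\in[J]$, each rounded to a nearest multiple of $1/\Lambda$. The signature of an admissible tuple of length at most $k$ is the sum modulo 1 of the signatures of its nodes. Its \emph{key} consists of its length, pattern and signature. The resulting procedure is Algorithm~\ref{alg}.

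\begin{algorithm}[ht]
\caption{Fixed-parameter algorithm for {\bf MinDattNN}}
\label{alg}
\hspace*{\algorithmicindent}\textbf{Input:} attractors and an integer $K$ for which $V$ is a discriminator\\
\hspace*{\algorithmicindent}\textbf{Output:} a discriminator
\begin{algorithmic}[1]
\For{$k=r$ to $\min\{n,rm^2\}$}
\State Draw $(A_\tau,B_\tau)$ for $\tau\in[J]$
\For{all patterns $\Pi$ of length $k$, all $E$ with $|E|\le3(r+1)^2m$, all integers $c\in(P,2P]$}
\State Start a table containing only the empty tuple
\For{each $x\in V$ in increasing order}
\For{each $X$ with $|X|<k$ that was stored before $x$ was reached}
\If{$x$ is admissible at position $|X|+1$ and the key of $(X,x)$ is new}
\State Store $(X,x)$
\EndIf
\EndFor
\EndFor
\If{a stored tuple of length $k$ is a discriminator} \Return it \EndIf
\EndFor
\EndFor
\State \Return $V$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
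Algorithm~\ref{alg} runs in $2^{O(mr^2\log(mr)\log m)}N^{O(1)}$ time. It always returns a discriminator, and this discriminator is minimum with probability at least $3/4$.
\end{theorem}
\begin{proof}
Let $S$ be a minimum discriminator, $k$ its length and $\Pi$ its pattern. By Lemma~\ref{lem:size}, $k$ is in the range of the outer loop. Take $E$ from Lemma~\ref{lem:sparse}.

Firstly, we choose $c$. Let $(i,j,F)$ be critical. By Lemma~\ref{lem:sparse}(b) and (\ref{eq:same}), there are $u,v\notin F$ at which $Z_i(S)-Z_j(S)$ has the entry $c\xi$, where $\xi\in\TT$ is a fraction with reduced denominator $o$ and $2\le o\le P$. At most $m^2k^2$ fractions $\xi$ arise in this way. Among $o$ consecutive integers $c$, at most $2\delta o$ satisfy $0<\|c\xi\|<\delta$. Hence at most $4\delta P$ integers in $(P,2P]$ do. Also, $c\xi\ne0$ whenever $c>P$ is prime. Since $4\delta Pm^2k^2$ is less than the number of primes in $(P,2P]$, one of these primes satisfies $\|c\xi\|\ge\delta$ for every $\xi$. Fix this $c$, which does not depend on the random matrices.

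As $r\le k\le rm^2$, the number of critical triples is at most $m^2(\mathrm{e}k/r)^r\le m^{6r}$. Apply Lemma~\ref{lem:key} to each of them with $Z=Z_i(S)-Z_j(S)$. Except with probability $m^{6r}4^{-rJ}\le1/4$, every critical triple has an index $\tau$ such that
\begin{equation}\label{eq:far}
\|A_\tau(Z_i(S)-Z_j(S)-Z')B_\tau^\top\|\ge\frac{\delta}{4R^{28}}
\quad\text{for all $Z'$ covered by $F$.}
\end{equation}
Assume that this holds, and consider the iteration with $\Pi$, $E$ and $c$. By Lemma~\ref{lem:pattern}, the key of $(X,x)$ is determined by the key of $X$ and by $x$. Induction over the scanned nodes shows that every admissible tuple of at most $k$ scanned nodes has the same key as a stored tuple. In particular, some stored $X$ has the key of $S$.

Suppose that $X$ is not a discriminator. Then, for some critical $(i,j,F)$, all its nodes outside $F$ agree at one shift. By (\ref{eq:shift}), (\ref{eq:same}) and admissibility, $F$ covers $Z'=Z_i(X)-Z_j(X)$. On the other hand, by (\ref{eq:sum}), a signature gives each entry of $A_\tau Z_iB_\tau^\top$ with error at most $k/(2\Lambda)$. The signatures of $X$ and $S$ are equal, so
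\[
\|A_\tau(Z_i(S)-Z_i(X))B_\tau^\top\|\le k/\Lambda,
\]
and likewise for $j$. The left side of (\ref{eq:far}) is therefore at most $2k/\Lambda<\delta/(4R^{28})$, a contradiction. Thus the algorithm returns a discriminator of size $k$.

Next, we bound the running time. Let $y=\log(2P)$. There are $(mr)^{O(mr)}$ patterns, and they can be listed by the same scan without signatures or admissibility tests. At most $y$ prime powers divide any $p(i)$, so there are $(mry)^{O(mr^2)}$ choices of $E$. There are $P$ choices of $c$. A signature has $400mr^2J$ entries, each taking $\Lambda=(mry)^{O(1)}$ values. The total time is thus $(mry)^{U}N^{O(1)}$ for an integer $U=O(mr^2\log m)$. Finally, $y^U\le U!\,\mathrm{e}^y\le U^U(2P)^2$, which gives the stated bound.
\end{proof}

\subsection{Lower Bounds for {\bf MinDattNN}}

Put $h=K+1$, so that $r=2h-1$. If $2h$ nodes have the same shapes in two attractors, they give distance $r$ exactly when they conflict pairwise. We make a constant fraction of these $\binom{2h}{2}$ conflicts act as separate equality tests.

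A test on messages from $[Q]$ can be built from $Q$ primes, one for each message. However, if every test had its own primes, the period would be so long that the factor $N^{O(1)}$ would pay for exhaustive search. The primes must be shared, and tests can share them when they form an \emph{induced matching}, that is, a matching whose endpoints span no other edge. The following lemma is a variant of the construction in \cite{ams}, and we include its proof for completeness.

\begin{lemma}\label{lem:ams}
There is a constant $\varepsilon_0>0$ such that, for every $h\ge1$, a bipartite graph $H$ with $h$ vertices on each side and the following properties can be constructed in $h^{O(1)}$ time.
\begin{itemize}
\item[(a)] Its edges are partitioned into at most $h^{3/2}$ induced matchings.
\item[(b)] At least $\varepsilon_0h$ left vertices are marked \emph{good}, and any two good vertices, possibly equal, have at least $\varepsilon_0h$ common neighbors.
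\end{itemize}
\end{lemma}
\begin{proof}
Let $C=2^{10}$, and let $d$ be the largest integer with $C^d\le h$. If $d<16C^4$, then $h$ is bounded and a single edge suffices. Otherwise, identify $C^d>h/C$ vertices on each side with $[C]^d$, and leave the others isolated. Join $x$ and $y$ if $|x-y|^2$ is within $d$ of its mean over all pairs, where $|\cdot|$ is the Euclidean norm. The variance is at most $dC^4$, so by Chebyshev's inequality at most $1/16$ of the pairs are not joined. Hence at least $3C^d/4$ left vertices have degree at least $3C^d/4$, which gives (b).

Group the edges $xy$ by the sum $x+y$. This gives at most $(2C)^d$ matchings. For edges $xy$ and $x'y'$ in one group, we have $x-y'=x'-y$. If $xy'$ or $x'y$ is an edge, the parallelogram law gives
\[
|x-x'|^2=\tfrac12\bigl(|x-y|^2+|x'-y'|^2\bigr)-|x-y'|^2\le2d .
\]
At most $2^d\binom{3d}{d}\le16^d$ integer vectors, including $0$, have squared norm at most $2d$. Greedy coloring therefore splits each group into at most $16^d$ induced matchings. The total is at most $(32C)^d=C^{3d/2}\le h^{3/2}$.
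\end{proof}

Both of our reductions pass through the following intermediate problem.

\begin{definition}
{\rm(Link System)}\\
{\bf Input}: There are $g$ left groups and $g$ right groups of \emph{slots}. The $h$ slots of a group are indexed by the corresponding side of $H$. A \emph{block} is a copy of $H$ placed between a left group and a right group, and its edges are called \emph{links}. Every left group is joined to every right group by at least one block. Each slot has a list of \emph{options}, and each option sends a \emph{message} in $[Q]$ along each link at the slot.\\
{\bf Output}: Whether there is a \emph{consistent selection}, that is, a choice of one option per slot such that the two messages on every link are equal.
\end{definition}

\begin{lemma}\label{lem:encode}
Given $m\ge2$ and a link system with $\lfloor m/2\rfloor$ blocks, one can construct the $m$ attractors of a BN and a number $k$ such that a consistent selection exists if and only if there is a discriminator of size at most $k$ for $K=h-1$. The time is polynomial in $m$, the number of options and $2^{\omega\log\omega}$, where $\omega=2h+h^{3/2}Q$.
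\end{lemma}
\begin{proof}
Using the smallest primes, take a prime $\pi_x$ for each vertex $x$ of $H$, and a prime $\pi_{\mu,w}$ for each induced matching $\mu$ in the partition and each $w\in[Q]$. Using the next primes, take a prime $\pi_\beta$ for each block $\beta$. All these primes are distinct.

The nodes are the options, and $k=2gh$. Let $o$ be an option of the slot that plays the role of $x$ in block $\beta$. Define $C_\beta(o)$ as the set of integers $t$ with
\[
\begin{array}{ll}
t\equiv0\pmod{\pi_\beta},\qquad t\equiv1\pmod{\pi_x},&\\[1mm]
t\equiv0\pmod{\pi_y}&\text{for each vertex $y\ne x$ of $H$ not adjacent to $x$},\\[1mm]
t\equiv\chi\pmod{\pi_{\mu,w}}&\text{for each link of $\beta$ at $x$.}
\end{array}
\]
In the last line, $\mu$ is the matching containing the link, $w$ is the message of $o$ on it, and $\chi$ is $0$ for a left slot and $1$ for a right slot. This set is a residue class modulo the product $d$ of the primes involved. Two such classes are disjoint exactly when they prescribe different residues for some prime. Within a block, this has three consequences.
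\begin{itemize}
\item[(i)] Options of the same slot have intersecting classes.
\item[(ii)] Options at distinct non-adjacent vertices $x,y$ have disjoint classes, because of $\pi_x$.
\item[(iii)] Options at adjacent vertices $x,y$ have disjoint classes if and only if they send the same message on $xy$. Indeed, they can differ only at a shared prime $\pi_{\mu,w}$, and they do differ at any such prime. If $\mu$ touches both $x$ and $y$, then it contains $xy$, since it is induced.
\end{itemize}

Each block $\beta$ gives two attractors. The time series of an option $o$ of this block is the indicator of $d\ZZ$ in the first and the indicator of $C_\beta(o)$ in the second. Thus $o$ agrees exactly at the shifts in $C_\beta(o)$. Options outside the block are constantly $0$ in both. If $m$ is odd, add the all-zero singleton attractor. Writing $\hat V_\beta$ for the options in $\hat V$ that belong to slots of $\beta$, the distance between the two attractors of $\beta$ is
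\[
|\hat V_\beta|-\max_t|\{o\in\hat V_\beta:t\in C_\beta(o)\}|.
\]
It can reach $r=2h-1$ only if $|\hat V_\beta|\ge2h$. If $|\hat V_\beta|=2h$, it reaches $r$ exactly when the classes are pairwise disjoint.

A consistent selection has $k$ nodes, and by (ii) and (iii) it discriminates the two attractors of each block. Its $2h$ nodes in block $\beta$ have least periods divisible by $\pi_\beta$ in the attractors of $\beta$ and in no other attractor. Hence it discriminates all other pairs as well.

Conversely, let $\hat V$ be a discriminator with $|\hat V|\le2gh$. Any left group and any right group together contain at least $2h$ of its nodes. Each such pair extends to a pairing of all the groups, so it contains exactly $2h$. The classes in every block are therefore pairwise disjoint. By (i), each slot contributes exactly one option, and by (iii), this selection is consistent.

All periods are at most some $P_0=m^{O(1)}2^{O(\omega\log\omega)}$. It remains to realize the time series as attractors of a BN. If the set of all nodes is not a discriminator, we output a trivial negative instance. Otherwise, for each node and each $\theta\in[P_0^2]$, add a copy whose time series is advanced by $\theta$ in every attractor. A copy agrees at the same shifts as the original. It acts as a repeated option, so the argument above is unchanged. Now two equal states force the original time series to coincide for $P_0^2$ consecutive steps, and hence forever. Thus the $m$ cycles, each listed over its least period, have pairwise distinct states. Mapping every listed state to its successor, and every other state to a listed state, defines a BN with exactly these attractors.
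\end{proof}

We now distribute a coloring problem over the slots. Grouping vertices in this way is a standard step in lower bounds of this type; see, e.g., \cite{cygan}.

\begin{theorem}\label{thm:red}
There is a constant $\gamma>0$ with the following property. Let $m\ge2$, $K\ge0$ and $T=mr^2$. Given a graph $G$ of maximum degree at most $4$ with at most $\gamma T\log T$ vertices, one can construct in $2^{O(T^{0.9})}$ time an instance of {\bf MinDattNN} with parameters $m$ and $K$, and a number $k$, such that $G$ is $3$-colorable if and only if there is a discriminator of size at most $k$.
\end{theorem}
\begin{proof}
Let $g=\lfloor\sqrt{m/2}\rfloor$, $n_0=gh$ and $b=1+\lfloor\frac14\log_3n_0\rfloor$. Then $n_0^2=\Theta(T)$. For small enough $\gamma$, the graph $G$ has at most $\varepsilon_0^2n_0^2b/32$ vertices. We may assume $\varepsilon_0n_0\ge32$, since otherwise $G$ has bounded size and can be decided directly.

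Place one block between every left group and every right group. By Lemma~\ref{lem:ams}(b), there are at least $\varepsilon_0n_0$ good left slots, and any two are linked to at least $\varepsilon_0n_0$ common right slots. Distribute the vertices of $G$ evenly over the good left slots. The set $W_x$ received by slot $x$ satisfies
\[
|W_x|\le\lceil\varepsilon_0n_0b/32\rceil\le\varepsilon_0n_0b/16 .
\]
For the other left slots, put $W_x=\emptyset$.

Assign the edges of $G$ to right slots one at a time, and let $W_y$ be the set of endpoints of the edges assigned so far to $y$. Each vertex lies in at most four of the sets $W_y$. Hence, for each left slot $x$, at most $4|W_x|/b\le\varepsilon_0n_0/4$ right slots have $|W_x\cap W_y|\ge b$. An edge with endpoints in $W_x$ and $W_{x'}$ can therefore be assigned to a common neighbor $y$ of $x$ and $x'$ for which both intersections are smaller than $b$. At the end, $|W_x\cap W_y|\le b+1$ for all $x,y$, and this set is empty unless $xy$ is a link.

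The options of a left slot $x$ are all assignments of three colors to $W_x$. The options of a right slot $y$ are the assignments to $W_y$ that properly color the edges assigned to $y$. The message on $xy$ is the restriction to $W_x\cap W_y$. Consistent selections then correspond to proper $3$-colorings of $G$. Add blocks on which all messages equal $1$ until there are $\lfloor m/2\rfloor$ blocks, and apply Lemma~\ref{lem:encode}.

There are $2^{O(n_0b)}$ options, and we can take $Q=3^{b+1}\le9n_0^{1/4}$. Thus $\omega=O(n_0^{7/4})=O(T^{7/8})$, and the time is $2^{O(T^{0.9})}$.
\end{proof}

\begin{corollary}\label{cor}
Restrict {\bf MinDattNN} in any one of the following ways: $m\ge2$ is fixed, or $K\ge0$ is fixed, or $K=\lfloor m^a\rfloor$ for a fixed rational $a>0$.
\begin{itemize}
\item[(a)] Under {\rm(A)}, it cannot be solved in $2^{O((mr^2)^{1-\varepsilon})}N^{O(1)}$ time for any $\varepsilon>0$.
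\item[(b)] If it can be solved in $2^{o(mr^2\log(mr))}N^{O(1)}$ time, then 3-SAT with $s$ clauses can be solved in $2^{o(s)}$ time.
\end{itemize}
\end{corollary}
\begin{proof}
The reductions of \cite{gjs} turn a formula with $s$ clauses into an instance of $3$-coloring with $O(s)$ vertices and maximum degree at most $4$. Take the smallest permitted pair $(m,K)$ to which Theorem~\ref{thm:red} applies. In each case, consecutive values of $T$ have bounded ratio, so $T\log T=\Theta(s)$. The reduction time and the factor $N^{O(1)}$ are both $2^{O(s^{0.9})}$. Both claims follow.
\end{proof}

By (b), if ETH does hold for randomized algorithms, then the bound $2^{O(K^2\log K)}N^{O(1)}$ of Theorem~\ref{thm:alg} for fixed $m$ is optimal up to the constant in the exponent. For fixed $K$, the logarithmic factor in the lower bound already follows from (B). The proof uses the device, going back to \cite{adf}, of making the new parameter depend logarithmically on the size of the graph.

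\begin{theorem}\label{thm:w1}
Fix $K\ge0$, and let $\psi$ be a positive, computable, nondecreasing and unbounded function. Under {\rm(B)}, {\bf MinDattNN} cannot be solved in $2^{(m\log m)/\psi(m)}N^{O(1)}$ time.
\end{theorem}
\begin{proof}
Suppose that we seek a clique of size $\kappa\ge3$ in a graph $G$ with $\nu$ vertices. We may assume that $\nu$ exceeds any given computable function of $\kappa$, since otherwise exhaustive search is a fixed-parameter algorithm. In particular, let $\kappa\le\log\log\nu$. Put $Q=\lceil\sqrt{\log\nu}\rceil$, and name the vertices by words of length $\lambda=\lceil\log\nu/\log Q\rceil$ over $[Q]$.

Take $g=\kappa^2$ and fix an edge $xy$ of $H$. In each left group $a\in[\kappa]$, the options of slot $x$ are the vertices of $G$. Give each pair $a<a'$ in $[\kappa]$ its own right group, in which the options of slot $y$ are the ordered pairs of adjacent vertices of $G$. All other slots have one option.

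Join the right group of $(a,a')$ to left group $a$ by $\lambda$ blocks. On the link $xy$ of the $j$-th block, the left option sends the $j$-th letter of its vertex, and the right option sends the $j$-th letter of its first vertex. Join it to left group $a'$ in the same way, using the second vertex. Join every remaining pair of a left and a right group by one block, and let all unspecified messages equal $1$. A consistent selection exists if and only if $G$ has a clique of size $\kappa$.

Since $h$ is fixed, $\omega\log\omega=o(\log\nu)$. Lemma~\ref{lem:encode} therefore produces, in $\nu^{O(1)}$ time, an instance with $\lambda\le m\le2\kappa^2\lambda+2\kappa^4$. Hence $m\log m=O(\kappa^2\log\nu)$, and the supposed algorithm takes $\nu^{O(1+\kappa^2/\psi(\lambda))}$ time. For $\nu$ so large that $\psi(\lambda)\ge\kappa^2$, this is a polynomial whose degree does not depend on $\kappa$, contradicting (B).
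\end{proof}

\section{Comparison with Singleton Attractors}

When all periods are 1, the problem is called {\bf MinDSattNN} \cite{cheng21}. There are no phases in this case, and the scan of Algorithm~\ref{alg} becomes a routine dynamic program.

\begin{proposition}
{\bf MinDSattNN} can be solved deterministically in $2^{O(mr\log(mr))}N^{O(1)}$ time, and also in $(r+1)^{\binom m2}N^{O(1)}$ time.
\end{proposition}
\begin{proof}
Here the distance equals $|\Delta_{ij}|$, so a tuple is a discriminator exactly when every cluster has one member. Scan the nodes and keep one tuple for each length up to $rm^2$ and each pattern. Lemmas~\ref{lem:size} and~\ref{lem:pattern} give the first bound. For the second, replace the pattern by the list of the numbers $\min\{|\Delta_{ij}|,r\}$.
\end{proof}

Since $r\le n$ whenever a discriminator exists, any fixed number of singleton attractors can be handled in polynomial time for all $K$. Under (A), two periodic attractors cannot be handled even in $2^{O(K^{2-\varepsilon})}N^{O(1)}$ time. Thus the quadratic dependence on the noise is caused by the unknown time shift. We do not know whether the factor $\log m$ between Theorems~\ref{thm:alg} and~\ref{thm:red} can be removed.

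\begin{thebibliography}{99}
\bibitem{kauffman} S.~A. Kauffman, ``Metabolic stability and epigenesis in randomly constructed genetic nets,'' \emph{J. Theoret. Biol.}, vol.~22, 1969.
\bibitem{qiu} Y.~Qiu, X.~Cheng, W.-K. Ching, H.~Jiang, and T.~Akutsu, ``On observability of attractors in Boolean networks,'' in \emph{Proc. IEEE BIBM}, 2015.
\bibitem{cheng17} X.~Cheng, T.~Tamura, W.-K. Ching, and T.~Akutsu, ``Discrimination of singleton and periodic attractors in Boolean networks,'' \emph{Automatica}, vol.~84, 2017.
\bibitem{cheng21} X.~Cheng, W.-K. Ching, S.~Guo, and T.~Akutsu, ``Discrimination of attractors with noisy nodes in Boolean networks,'' \emph{Automatica}, vol.~130, 109630, 2021. arXiv:2009.13198.
\bibitem{cui} P.~Cui, ``Improved approximability result for test set with small redundancy,'' arXiv:0705.2503, 2007.
\bibitem{crowston} R.~Crowston, G.~Gutin, M.~Jones, S.~Saurabh, and A.~Yeo, ``Parameterized study of the test cover problem,'' arXiv:1212.0117, 2012.
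\bibitem{chakraborty} D.~Chakraborty, F.~Foucaud, D.~Majumdar, and P.~Tale, ``Structural parameterization of locating-dominating set and test cover,'' in \emph{Proc. CIAC}, 2025.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?,'' \emph{J. Comput. System Sci.}, vol.~63, 2001.
\bibitem{ring} ``A refutation of \#ETH via ring CSPs, and its algorithmic consequences,'' arXiv:2612.34699, 2026.
\bibitem{bodwin} G.~Bodwin and S.~Patel, ``A trivial yet optimal solution to vertex fault tolerant spanners,'' in \emph{Proc. PODC}, 2019. arXiv:1812.05778.
\bibitem{roth} R.~M. Roth, ``Maximum-rank array codes and their application to crisscross error correction,'' \emph{IEEE Trans. Inform. Theory}, vol.~37, 1991.
\bibitem{ams} N.~Alon, A.~Moitra, and B.~Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc. STOC}, 2012.
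\bibitem{eg} P.~Erd\H{o}s and T.~Gallai, ``On the minimal number of vertices representing the edges of a graph,'' \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, vol.~6, 1961.
\bibitem{cygan} M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki, and A.~Soca{\l}a, ``Tight lower bounds on graph embedding problems,'' \emph{J. ACM}, vol.~64, 2017.
\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.
\bibitem{adf} K.~A. Abrahamson, R.~G. Downey, and M.~R. Fellows, ``Fixed-parameter tractability and completeness IV,'' \emph{Ann. Pure Appl. Logic}, vol.~73, 1995.
\bibitem{ar} D.~Aggarwal and O.~Regev, ``A note on discrete Gaussian combinations of lattice vectors,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2016.
\bibitem{klp} G.~Kuperberg, S.~Lovett, and R.~Peled, ``Probabilistic existence of regular combinatorial structures,'' \emph{Geom. Funct. Anal.}, vol.~27, 2017.
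\end{thebibliography}

\appendix
\section{Proof of Key Lemma~\ref{lem:key} Used in Theorem~\ref{thm:alg}}\label{app}

Division is not available in $\TT$, and large coefficients would magnify the rounding errors. We must therefore eliminate the rows and columns in $F$ by short integer combinations. Short integer inverses of random matrices also appear in \cite{ar}, with a logarithmic factor in the number of rows. The Fourier step below is of the kind used in \cite{klp}. Recall that $R=16r$.

\begin{lemma}\label{lem:inverse}
Let $1\le f\le r$, and let $M$ be a uniformly random $16r\times f$ matrix with entries in $[R]$. With probability at least $1-16^{-r}$, there is an integer matrix $L$ with $LM=I$ whose entries have absolute value at most $R^{11}$.
\end{lemma}
\begin{proof}
Put $\theta=R^{-4}$. Every row sum of $M$ is at most $R^2/16$. We first show that, with the stated probability,
\begin{equation}\label{eq:torus}
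\|Mw\|\ge\theta\quad\text{for all $w\in\TT^f$ with }\|w\|\ge1/4 .
\end{equation}
Suppose that $w$ violates this. Round its coordinates to multiples of $R^{-6}$, obtaining $w'$ with $\|Mw'\|\le2\theta$.

{\bf Case 1}: Some coordinate $u$ satisfies $\|ow'_u\|>4\theta$ for all integers $1\le o<R$. Fix such a vector $w'$. Given the other entries of a row $a$ of $M$, at most one value of $a_u$ gives $\|aw'\|\le2\theta$. There are at most $R^{6r}$ vectors $w'$, so this case occurs with probability at most $R^{6r}R^{-16r}$.

{\bf Case 2}: No such coordinate exists. Then $w$ is within $5\theta$ of a vector $w''$ whose coordinates are fractions with denominators less than $R$. We have $w''\ne0$ and $\|Mw''\|\le\theta(1+5R^2/16)\le R^{-2}$. Fix such a vector, and let $o\ge2$ be its largest reduced denominator, attained at coordinate $u$. Given the other entries of a row $a$, the values of $a_u$ with $\|aw''\|\le R^{-2}$ lie in one class modulo $o$, because $2R^{-2}<1/o$. Their probability is at most $1/o+1/R\le o^{-1/2}$. For each $o$ there are at most $o^{2r}$ vectors $w''$. So this case occurs with probability at most $\sum_{o\ge2}o^{2r-8r}\le2\cdot64^{-r}$.

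The two probabilities add up to at most $16^{-r}$. Now assume (\ref{eq:torus}), and put
\[
\Psi(z)=\prod_{j=1}^{16r}\cos^{2R^{11}}(\pi z_j),\qquad
I_u=\int_{\TT^f}\Psi(Mw)\cos(2\pi w_u)\,dw .
\]
The integrand is negative only where $\|w_u\|>1/4$. There, (\ref{eq:torus}) gives $\Psi(Mw)\le\exp(-R^{11}\theta^2)=\exp(-R^3)$. On the box $\|w\|\le R^{-13}$ we have $\|Mw\|\le R^{-11}/16$, so both factors of the integrand are at least $1/2$. Hence
\[
I_u\ge\tfrac14R^{-13r}-\exp(-R^3)>0 .
\]
The function $\Psi$ is a trigonometric polynomial whose frequencies are integer row vectors $\alpha$ with entries of absolute value at most $R^{11}$. A frequency contributes to $I_u$ only if $\alpha M$ is the $u$-th unit vector or its negative. Such an $\alpha$ therefore exists for each $u$, and these vectors, with suitable signs, are the rows of $L$.
\end{proof}

\begin{lemma}\label{lem:vector}
Let $A$ and $F$ be as in Lemma~\ref{lem:key}, and fix $z\in\TT^k$ with $\|z_u\|\ge\eta$ for some $u\notin F$. With probability at least $1-2\cdot16^{-r}$, there is an integer row vector $\alpha$ such that $\sum_j|\alpha_j|\le R^{14}$, $\alpha A$ vanishes on $F$, and $\|\alpha Az\|\ge\eta/2$.
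\end{lemma}
\begin{proof}
Let $A_0$ consist of the first $16r$ rows of $A$, and apply Lemma~\ref{lem:inverse} to its columns in $F$. Condition on an $A_0$ for which $L$ exists. For each of the other $4r$ rows $a$, let $a_F$ be its restriction to $F$ and put $a'=a-a_FLA_0$. (If $F=\emptyset$, put $a'=a$.) Then $a'$ vanishes on $F$, and $a'=\alpha A$ with $\sum_j|\alpha_j|\le1+16r\cdot rR\cdot R^{11}\le R^{14}$.

The value $a'z$ equals $a_uz_u$ plus a term that does not depend on $a_u$. Of two consecutive values of $a_u$, at least one gives $\|a'z\|\ge\eta/2$. As $R$ is even, each row succeeds with probability at least $1/2$, independently. All $4r$ rows fail with probability at most $16^{-r}$.
\end{proof}

We can now prove Lemma~\ref{lem:key}. Apply Lemma~\ref{lem:vector} to $B$ and the $u$-th row of $Z$. This gives $\beta$ such that $\beta B$ vanishes on $F$ and the vector $z=ZB^\top\beta^\top$ satisfies $\|z_u\|\ge\delta/2$. Since $z$ is independent of $A$, we can apply Lemma~\ref{lem:vector} to $A$ and $z$. This gives $\alpha$ such that $\alpha A$ vanishes on $F$ and $\|\alpha AZB^\top\beta^\top\|\ge\delta/4$. Both steps succeed except with probability $4\cdot16^{-r}\le4^{-r}$.

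If $F$ covers $Z'$, then $\alpha AZ'B^\top\beta^\top=0$. Therefore, for every such $Z'$,
\[
\frac\delta4\le\|\alpha A(Z-Z')B^\top\beta^\top\|\le R^{28}\,\|A(Z-Z')B^\top\|,
\]
which is the required inequality. \hfill$\Box$

\end{document}
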